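# Calibeating Without Bins: Exact Exponents for Tsallis and Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fichtl, Guzmán and Mehta calibeat real-valued forecasts of $d$ outcomes, for all Tsallis losses at once, by rounding them to a grid. Their error after $T$ rounds is $O(T^{d/(d+1)}\log T)$. This work determines how far that guarantee can be improved. For their grid-based calibration score, the best exponent over all grids and algorithms is $(d-1)/d$. We then remove the grid and ask to beat the forecaster by its Bregman distance to calibration. For each Tsallis loss, and for the whole family at once, the optimal exponent is $\max\{\frac{d-1}{d+3},\frac{d-3}{d-1}\}$. For binary outcomes and squared loss, the minimax error is $\Theta(T^{1/5})$. No single Lipschitz loss is harder. However, serving all Lipschitz losses at once is polynomially harder in every dimension, with optimal exponent $\max\{\frac{d-1}{d+1},\frac{d-2}{d-1}\}$. The upper bounds rest on a duality that replaces the choice of a binning by $d$ convex functions of the forecaster's loss vector.

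## 1 Introduction

Suppose that a reference forecaster announces distributions $q_1,\dots,q_T$ over $d$ outcomes and is charged a proper loss. Part of its cumulative loss, the calibration score, is due to miscalibration. Foster and Hart (2023) showed that an online algorithm can save this part, which they called *calibeating*. The error is logarithmic in $T$ if the reference uses a fixed finite set of forecasts.

A real-valued reference may never repeat a forecast. Its calibration score is then its entire loss, and the target has to be modified. Fichtl, Guzmán and Mehta (2026), henceforth FGM, round the reference to a multiplicative grid. Their Theorem 3 saves the calibration score of the rounded forecasts up to $O(T^{d/(d+1)}\log T)$. It does so for all $\alpha$-Tsallis losses with $\alpha\in[1,2]$ at once, a property that they call *U-calibeating*.

Both the target and the error in this theorem depend on the grid. To separate the cost of calibeating from the cost of the grid, we also study the least calibration score over *all* binnings of the rounds, fractional ones included. This is the Bregman distance from the reference to perfect calibration. FGM's theorem saves this distance with the same error as above. As the distance is the smallest of these scores, a lower bound for it holds however the bins are chosen, even in hindsight.

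The table gives the exponent of $T$ in the error. Every row after the first is optimal.

| Target and losses | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| FGM's guarantee, Tsallis losses | $2/3$ | $3/4$ | $4/5$ | $d/(d+1)$ |
| Grid score, Tsallis losses | $1/2$ | $2/3$ | $3/4$ | $(d-1)/d$ |
| Distance, one or all Tsallis losses | $1/5$ | $1/3$ | $3/7$ | $(d-3)/(d-1)$ |
| Distance, worst single Lipschitz loss | $1/5$ | $1/3$ | $3/7$ | $(d-3)/(d-1)$ |
| Distance, all Lipschitz losses | $1/3$ | $1/2$ | $2/3$ | $(d-2)/(d-1)$ |
| Distance, all bounded losses | $1$ | $1$ | $1$ | $1$ |

The contributions are as follows.

- No grid and no algorithm improves FGM's theorem beyond $T^{(d-1)/d}$, and their procedure reaches this exponent after retuning (Theorem 1).
- We find the optimal exponent without a grid. One deterministic algorithm attains it for the whole Tsallis family, log loss included (Theorem 2).
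- U-calibeating is polynomially harder than calibeating for Lipschitz losses. We find the exponent for every Hölder smoothness between one and two, and the gap closes exactly at two (Theorem 3). Thus the two loss classes of FGM, which both have logarithmic regret, separate once the reference is real-valued.

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 sets up the analysis, which Sections 5 and 6 apply to the two loss classes. Section 7 proves the duality lemma, and Section 8 lists what remains open. Two further proofs are in the appendix.

## 2 Problem Setup

Throughout, $d\ge2$ is fixed, $k=d-1$, and the horizon $T$ is known and sufficiently large. Implicit constants depend only on $d$ and on the exponents $s,\kappa$ below. We write $\Delta$ for the simplex in $\mathbb R^d$ and $\|\cdot\|$ for the Euclidean norm.

**Proper losses.** Let $\ell(p)$ be the vector $(\ell(p,y))_{y\in[d]}$, and let $\ell(p,r)=\langle\ell(p),r\rangle$. The loss is proper if $\ell(p,r)\ge H(r):=\ell(r,r)$ for all $p,r$. Then
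$$D(r,p)=\ell(p,r)-H(r)$$
is the Bregman divergence of $\psi=-H$. Conversely, a convex $\psi$ with a choice of subgradients defines a proper loss through the Savage representation $\ell(p,y)=-\psi(p)-\langle\nabla\psi(p),\mathbf e_y-p\rangle$.

**Loss classes.** The class $\mathcal L_{\rm Ts}$ consists of FGM's unscaled Tsallis losses, which can be written as
$$\ell_\alpha(p,y)=\alpha\int_{p_y}^1x^{\alpha-2}\,dx-1+\sum_jp_j^\alpha,\qquad\alpha\in[1,2].\tag{1}$$
The endpoints are log loss and squared loss. For these losses, references lie in $\mathcal Q=\{q\in\Delta:\min_jq_j\ge1/T\}$, the region covered by FGM's grid, and we set $M=2\log T$.

The class $\mathcal L_0$ consists of all proper losses with values in $[0,1]$. Its subclass $\mathcal L_1$ requires each $\ell(\cdot,y)$ to be $1$-Lipschitz. For $\kappa\in(1,2]$, the class $\mathcal L_\kappa\subset\mathcal L_1$ also requires the gradient of $\ell(\cdot,y)$ to be $(\kappa-1)$-Hölder with constant $1$. For these classes, $\mathcal Q=\Delta$ and $M=1$.

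For $p\in\Delta$, define the smoothed forecast $\tilde p=(1-d/T)p+\mathbf 1/T\in\mathcal Q$.

**Proposition 1.** *Let $\ell\in\mathcal L_{\rm Ts}\cup\mathcal L_1$. Then $H$ is continuous on $\Delta$ and $\ell$ is continuous on $\mathcal Q$. Moreover, for $q\in\mathcal Q$ and $p,r\in\Delta$:*

*(i) $0\le\ell(q,y)\le M$;*

*(ii) $D(r,q)\le2\,\mathrm{KL}(r\|q)$, and for Tsallis losses also $D(r,q)\ge\frac12\|r-q\|^2$;*

*(iii) $\ell(\tilde p,y)\le\ell(p,y)+O(1/T)$.*

*Proof.* Continuity is clear. For Tsallis losses, (i) and (iii) follow from (1), using $\ell_\alpha(q,y)=D(\mathbf e_y,q)$, $x^{\alpha-2}\le1/x$ and $\tilde p_y\ge(1-d/T)p_y$. The Hessian of $\psi$ is $\alpha\operatorname{diag}(p_j^{\alpha-2})$. It lies between $I$ and $2\operatorname{diag}(1/p_j)$, which gives (ii).

For $\mathcal L_1$, parts (i) and (iii) are immediate. Pinsker's inequality gives
$$D(r,q)\le D(r,q)+D(q,r)=\langle\ell(q)-\ell(r),r-q\rangle\le\|r-q\|_1^2\le2\,\mathrm{KL}(r\|q).\qquad\blacksquare$$

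**Calibeating by the distance to calibration.** In round $t$, the algorithm sees $q_t\in\mathcal Q$, predicts $p_t\in\Delta$, and then sees $y_t$. Its gain is
$$\mathrm{Gain}_\ell=\sum_t\bigl(\ell(q_t,y_t)-\ell(p_t,y_t)\bigr).$$

A *fractional binning* is a finite array $w_{t,i}\ge0$ with $\sum_iw_{t,i}=1$ for every $t$. Bin $i$ has mass $n_i=\sum_tw_{t,i}$ and outcome frequency $r_i=n_i^{-1}\sum_tw_{t,i}\mathbf e_{y_t}$. Empty bins are ignored. Define
$$\mathrm{Dist}_\ell=\inf_w\sum_{t,i}w_{t,i}D(r_i,q_t).$$
We call the sum the *score* of $w$. Grouping the rounds by the value of $q_t$ gives the usual calibration score.

Restricting the weights to $\{0,1\}$ gives $\mathrm{Dist}^{\rm hard}_\ell$, the minimum of $\sum_tD(r_t,q_t)$ over perfectly calibrated sequences $(r_t)$. For binary outcomes the distinction does not affect any of our results, as Appendix B shows.

**Proposition 2.** *If $d=2$ and $\ell\in\mathcal L_{\rm Ts}\cup\mathcal L_1$, then $\mathrm{Dist}_\ell\le\mathrm{Dist}^{\rm hard}_\ell\le\mathrm{Dist}_\ell+O(M)$.*

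The minimax error of a class $\mathcal L$ is
$$\mathcal E_T(\mathcal L)=\inf_{\text{algorithms}}\ \sup_{(q_t,y_t)_t}\ \sup_{\ell\in\mathcal L}\ \mathbb E\,[\mathrm{Dist}_\ell-\mathrm{Gain}_\ell].$$
Our lower bounds allow randomized algorithms. Our upper bounds use deterministic ones, so they also hold against adaptive adversaries. The rates are expressed through
$$\gamma(s)=\max\Bigl\{\frac s{s+2},\,1-\frac1s\Bigr\},\qquad\Gamma_T(s)=\begin{cases}T^{\gamma(s)}&s\ne2,\\ \sqrt T\log T&s=2.\end{cases}$$

## 3 Background and Related Work

**Calibeating.** Chen et al. (2026) determine the calibeating rate for references with finitely many values, and Foster and Hart (2026) treat all Lipschitz proper losses at once in that setting. Hu, Tian and Yang (2026) obtain error of order $T^{1/3}$, up to logarithms and together with calibration, for binary references with $O(T^{1/3})$ values. These bounds grow with the number of reference values, whereas ours do not depend on it. The recalibration lower bound of Hu, Tian and Yang uses a truthful reference on a grid, as our single-loss lower bound does.

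**Distance to calibration.** Błasiok et al. (2023a) introduced the $\ell_1$ distance to calibration and its fractional, or lower, version, which they analyzed by linear programming duality. Qiao and Zheng (2024) studied both for sequences. For a fixed distribution on binary outcomes, Błasiok et al. (2023b) relate the gain from Lipschitz post-processing to smooth calibration error, up to a quadratic gap. We know of no earlier rates for saving the full Bregman distance online, apart from those implied by binning.

**Many losses at once.** Against constant comparators, Frongillo et al. (2026) show that not knowing the loss costs at most a factor $O(d\log T)$. Theorem 3 rules out an analogue for our problem. For binary omniprediction, Liu, Luo and Ratliff (2026) prove lower bounds of $\Omega(T^{1/3})$ for Lipschitz proper losses and $\Omega(T)$ for bounded ones. They place the curvature or threshold of the loss after seeing the outcomes, and we use both devices. Their learner must compete with several given forecasters. Here there is one reference, and the comparators have to be extracted from its distance to calibration (Lemma 5).

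**Tools.** Our algorithm is a defensive forecaster in the sense of Chernov et al. (2010), combined with chaining as in Cesa-Bianchi and Lugosi (2001) and Gaillard and Gerchinovitz (2015). The exponent $\gamma$ is familiar from online nonparametric regression (Rakhlin and Sridharan, 2014). The passage from an exponential moment to a variance bound follows van Erven et al. (2015). Convexity of dual potentials plays a similar role in estimating the squared Wasserstein distance (Chizat et al., 2020).

Say that a function class has *entropy exponent $s$* if, for every $\delta\in(0,1]$, it has a sup-norm $\delta$-net of log-cardinality $O(\delta^{-s})$. We use two classical facts about uniformly bounded functions on a convex body in $\mathbb R^k$ (van der Vaart and Wellner, 1996, Theorem 2.7.1 and Corollary 2.7.10):

- **(E1)** A Hölder ball of order $\kappa$ has entropy exponent $k/\kappa$ (Kolmogorov and Tikhomirov).
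- **(E2)** The convex functions with a common Lipschitz constant have entropy exponent $k/2$ (Bronshtein).

## 4 Analysis Framework

### 4.1 From calibeating to convex comparators

The lower bounds for the distance come from weak duality.

**Lemma 1.** *For every function $h:\Delta\to\mathbb R^d$,*
$$\mathrm{Dist}_\ell\ge\sum_t\inf_{r\in\Delta}\bigl\{D(r,q_t)+\langle h(r),\mathbf e_{y_t}-r\rangle\bigr\}.$$

*Proof.* Every bin satisfies $\sum_tw_{t,i}\langle h(r_i),\mathbf e_{y_t}-r_i\rangle=0$. Add these terms to the score, and bound each round's average over $i$ from below by the infimum. ∎

The multiplier $h$ can be very irregular. The next lemma shows that its effect is nevertheless described by convex functions, once the reference is written in the coordinates
$$z_\ell(q)=\tfrac1M\bigl(\ell(q,j)-\ell(q,d)\bigr)_{j\le k}\in[-1,1]^k.$$
Let $\mathcal C$ be the class of maps $\phi:[-1,1]^k\to[0,5]^d$ whose coordinates are convex and $2$-Lipschitz for $\|\cdot\|_\infty$. This class depends neither on the loss nor on the data.

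**Lemma 2.** *Let $\ell\in\mathcal L_{\rm Ts}\cup\mathcal L_1$. For every sequence $(q_t,y_t)_t$ there is $\phi\in\mathcal C$ such that the vectors $f_t=M\phi(z_\ell(q_t))$ satisfy:*

*(a) $\sum_tf_{t,y_t}\le\sum_t\ell(q_t,y_t)-\mathrm{Dist}_\ell$;*

*(b) $\langle f_t,r\rangle\ge H(r)-O(1/T)$ for all $t$ and all $r\in\Delta$.*

The proof is in Section 7. Think of $f_t$ as the loss vector of a comparator. By (a), matching the comparator saves the distance. By (b), the comparator has essentially no expected advantage over a truthful forecast, which permits rates below $\sqrt T$.

### 4.2 U-calibeating via defensive forecasting

The following chaining lemma is proved in Appendix A. Squares of vectors are coordinatewise.

**Lemma 3.** *Let $\mathcal X$ be a set. Let $\mathcal G$ be a class of maps $\mathcal X\times\Delta\to[-1,1]^d$, continuous in the second argument, with entropy exponent $s>0$. There is a deterministic strategy that chooses $a_t\in\Delta$ after seeing $x_t\in\mathcal X$ and has the following guarantee. For all sequences and all $g\in\mathcal G$, writing $g_t=g(x_t,a_t)$,*
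$$\sum_t\langle g_t,\mathbf e_{y_t}-a_t\rangle\le\frac13\sum_t\langle a_t,g_t^2\rangle+O(\Gamma_T(s)).$$

**Proposition 3.** *Let $\mathcal L$ be a subclass of $\mathcal L_{\rm Ts}$ or of $\mathcal L_1$. Suppose that $\{\ell/M:\ell\in\mathcal L\}$, as functions on $\mathcal Q\times[d]$, has entropy exponent $s\ge k/2$. Then a deterministic algorithm gives $\mathcal E_T(\mathcal L)=O(M\,\Gamma_T(s))$.*

*Proof.* Let $\mathcal G$ consist of the maps
$$g(q,a)=\frac15\Bigl(\frac{\ell(\tilde a)}M-\phi(z_\ell(q))\Bigr),\qquad\ell\in\mathcal L,\ \phi\in\mathcal C.$$
Changing $\ell/M$ and $\phi$ by at most $\delta$ changes $z_\ell$ by at most $2\delta$, and $g$ by at most $6\delta/5$. By (E2), $\mathcal G$ has entropy exponent $s$. Run the strategy of Lemma 3 with $x_t=q_t$, and predict $p_t=\tilde a_t$.

Fix the sequence and $\ell$, and take $\phi$ from Lemma 2. Then $g_t=(\ell(p_t)-f_t)/(5M)$, and (a) gives
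$$\mathrm{Dist}_\ell-\mathrm{Gain}_\ell\le5M\sum_tg_{t,y_t}.$$
By (b) and Proposition 1(ii), every $r\in\Delta$ satisfies
$$\langle g_t,r\rangle\le\frac{D(r,p_t)}{5M}+O(1/T)\le\mathrm{KL}(r\|p_t)+O(1/T).$$
Choosing $r_y\propto p_{t,y}e^{g_{t,y}}$ gives $\sum_yp_{t,y}e^{g_{t,y}}\le1+O(1/T)$. The same bound holds with $a_t$ in place of $p_t$, since $\|a_t-p_t\|_1=O(1/T)$. As $e^x\ge1+x+x^2/3$ on $[-1,1]$, we obtain
$$\langle a_t,g_t\rangle+\tfrac13\langle a_t,g_t^2\rangle\le O(1/T).$$
Summing over $t$ and applying Lemma 3 gives $\sum_tg_{t,y_t}\le O(\Gamma_T(s))$. ∎

Two enlargements of $\mathcal G$ preserve its entropy exponent and give further guarantees by the same proof.

1. Add the maps $(q,a)\mapsto g(\tilde a,a)$, and apply Lemma 2 to $(p_t,y_t)_t$. Then the algorithm's own distance to calibration is $O(M\Gamma_T(s))$.
2. Include in $x_t$ the forecast $p'_t$ of any other online procedure, and add the maps $(\ell(\tilde a)-\ell(\tilde p'))/(5M)$. The vector $\ell(\tilde p'_t)$ satisfies (b) by properness. By Proposition 1(iii), our loss then exceeds that procedure's by at most $O(M\Gamma_T(s))$. In particular, the algorithm can retain FGM's grid guarantee as well.

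### 4.3 A hard instance

Let $o$ be the uniform distribution, $u=(\mathbf e_1-\mathbf e_2)/\sqrt2$ and $\rho=1/(10d)$. Balls and gradients are taken within the affine hull of $\Delta$. Let $K$ be the closed ball of radius $\rho$ around $o$. Every point within distance $5\rho$ of $o$ has all coordinates at least $1/(2d)$.

Given an integer $n\le T$, put $m=\lfloor T/n\rfloor$. Choose $m$ disjoint open balls in $K$, with centers $x_1,\dots,x_m$ and common radius $\varepsilon=\Theta(m^{-1/k})$. The reference announces each $x_i$ between $n$ and $2n$ times. Outcomes are independent with laws $p_t^*$, where either $p_t^*=q_t$ for all $t$, or $p_t^*=q_t+3\rho u$ for all $t$. Define
$$\xi_t=\langle u,\mathbf e_{y_t}-p_t^*\rangle,\qquad S_i=\sum_{t:q_t=x_i}\xi_t,$$
and choose $\sigma_i\in\{\pm1\}$ with $\sigma_iS_i=|S_i|$.

**Lemma 4.** *Fix $\kappa\in[1,2]$ and a constant $c>0$. There are $n$ and $\lambda\in(0,c\varepsilon^\kappa]$ such that*
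$$\mathbb E\Bigl[\lambda\sum_i|S_i|-\frac{T\lambda^2}2\Bigr]=\Omega\bigl(T^{\gamma(k/\kappa)}\bigr).$$

*Proof.* The $\xi_t$ are independent, centered and bounded, with variance bounded below. Hence $\mathbb E|S_i|\ge(\mathbb ES_i^2)^{3/2}/(\mathbb ES_i^4)^{1/2}\ge c_0\sqrt n$ for a constant $c_0>0$. Take $\lambda=\min\{c\varepsilon^\kappa,\,c_0/(2\sqrt n)\}$ and $s=k/\kappa$. Since $T\le2mn$, the expectation is at least
$$\tfrac12c_0m\lambda\sqrt n=\Omega\bigl(\min\{m,\ m^{1-1/s}\sqrt n\}\bigr).$$
Choose $n=\lceil T^{2/(s+2)}\rceil$ if $s\le2$, and $n=1$ otherwise. ∎

## 5 Tsallis Losses

### 5.1 Warmup: the limit of grids

A *grid* $\mathcal B$ is any finite partition of $\mathcal Q$ with a representative $x_B\in B$ for each cell. Let $n_B$ and $\bar p_B$ be the number and the outcome frequency of the rounds with $q_t\in B$. FGM's target is
$$\mathrm{Cal}_{\mathcal B}=\sum_Bn_BD(\bar p_B,x_B).$$

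Their grid cuts each coordinate at the points $(1+\varepsilon)^j/T$. Their Lemma 6 shows that every Tsallis loss varies by $O(\varepsilon)$ on a cell, so that $\mathrm{Dist}_\ell\le\mathrm{Cal}_{\mathcal B}+O(T\varepsilon)$. Their Theorem 3 shows that if this grid has $N\le T/e$ cells, their procedure satisfies
$$\mathrm{Cal}_{\mathcal B}-\mathrm{Gain}_\ell\le O\bigl(T\varepsilon+N\log(T/N)\bigr)\quad\text{for all }\ell\in\mathcal L_{\rm Ts}.\tag{2}$$

**Theorem 1.** *For every $\ell\in\mathcal L_{\rm Ts}$, every grid and every algorithm, some sequence has $\mathbb E[\mathrm{Cal}_{\mathcal B}-\mathrm{Gain}_\ell]=\Omega(T^{(d-1)/d})$. With $\varepsilon=T^{-1/d}\log T$, FGM's procedure has error $O(T^{(d-1)/d}\log T)$.*

*Proof.* Let $\delta=T^{-1/d}$. Suppose first that some $q\in K$ is at distance at least $\delta$ from its representative $x$. Put $v=\ell(x)-\ell(q)$. Proposition 1(ii) gives $\langle v,q-x\rangle\ge\|q-x\|^2$, so $\|v\|\ge\delta$. Also $\langle v,q\rangle\ge0$ and $\min_jq_j\ge1/(2d)$, so some $y$ has $v_y\ge\|v\|_\infty/(2d)=\Omega(\delta)$. Repeat $(q,y)$ in every round. Then $\mathrm{Cal}_{\mathcal B}=T\ell(x,y)$ and $\mathrm{Gain}_\ell\le T\ell(q,y)$, so the error is $\Omega(T\delta)=\Omega(T^{k/d})$.

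Otherwise, points of $K$ at distance at least $2\delta$ lie in different cells. We can therefore select $\Theta(\delta^{-k})$ representatives within distance $\delta$ of $K$. Let the reference cycle through them, and draw $y_t\sim q_t$ independently. Properness gives $\mathbb E\,\mathrm{Gain}_\ell\le0$. Each selected cell contributes at least
$$\tfrac12n_B\,\mathbb E\|\bar p_B-x_B\|^2=\tfrac12(1-\|x_B\|^2)=\Omega(1)$$
to $\mathbb E\,\mathrm{Cal}_{\mathcal B}$. The error is again $\Omega(T^{k/d})$.

For the upper bound, count only the cells that meet the simplex. A point of $\Delta$ has a coordinate of size at least $1/d$. The grid intervals of the other $k$ coordinates determine that coordinate to within $\varepsilon$, leaving $O(1)$ intervals for it. Thus $N=O((\log T/\varepsilon)^k)=O(T^{k/d})$, and (2) applies. ∎

### 5.2 Without a grid

**Theorem 2.** *For every $\alpha\in[1,2]$,*
$$\Omega\bigl(T^{\gamma(k/2)}\bigr)\le\mathcal E_T(\{\ell_\alpha\})\le\mathcal E_T(\mathcal L_{\rm Ts})\le O\bigl(\Gamma_T(k/2)\log T\bigr).$$

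*Proof.* **Lower bound.** Use the instance of Section 4.3 with $p_t^*=q_t$, so that $\mathbb E\,\mathrm{Gain}_\ell\le0$. Take $n$ and $\lambda\le\varepsilon^2/8$ from Lemma 4 with $\kappa=2$. Define $h(r)=\lambda\sigma_iu$ when $\|r-x_i\|<\varepsilon$, and $h(r)=0$ outside these balls.

Consider a round with $q_t=x_i$. If $\|r-x_i\|<\varepsilon$, then
$$D(r,x_i)+\langle h(r),\mathbf e_{y_t}-r\rangle\ge\tfrac12\|r-x_i\|^2-\lambda\|r-x_i\|+\lambda\sigma_i\xi_t\ge\lambda\sigma_i\xi_t-\tfrac12\lambda^2.$$
For every other $r$, the left side is at least $\varepsilon^2/2-2\lambda\ge2\lambda\ge\lambda\sigma_i\xi_t$. Lemma 1 now gives $\mathrm{Dist}_\ell\ge\lambda\sum_i|S_i|-T\lambda^2/2$. Apply Lemma 4. The random sequence is independent of the algorithm's randomness, so some fixed sequence attains the expected error.

**Upper bound.** Differentiating (1) shows that, on $\mathcal Q$,
$$|\partial_\alpha\ell_\alpha(q,y)|\le\log T+2\min\{\log^2T,(\alpha-1)^{-2}\}+\log d.$$
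The integral of this bound over $\alpha\in[1,2]$ is $O(M)$. Hence the curve $\alpha\mapsto\ell_\alpha/M$ has length $O(1)$ in the sup norm, and it has $\delta$-nets of size $O(1/\delta)$. Apply Proposition 3 with $s=k/2$. ∎

The proof explains the exponent $1/5$. At a forecast used $n$ times, chance produces about $\sqrt n$ surplus outcomes. Correcting the forecast costs a constant, while moving the surplus to a neighboring forecast costs about $\varepsilon^2\sqrt n$. The two costs balance at $n=\varepsilon^{-4}$. For $d=2$, there is room for $T^{1/5}$ such forecasts.

## 6 Lipschitz and Smooth Losses

**Theorem 3.**

*(i) Every $\ell\in\mathcal L_1$ has $\mathcal E_T(\{\ell\})=O(\Gamma_T(k/2))$.*

*(ii) For every $\kappa\in[1,2]$, we have $\Omega(T^{\gamma(k/\kappa)})\le\mathcal E_T(\mathcal L_\kappa)\le O(\Gamma_T(k/\kappa))$.*

*(iii) $\mathcal E_T(\mathcal L_0)=\Omega(T)$.*

Squared loss is a constant multiple of a member of $\mathcal L_1$. By (i) and Theorem 2, its minimax error is therefore $\Theta(T^{\gamma(k/2)})$ for every $d\ne5$. Since $\gamma$ is strictly increasing, not knowing the loss in $\mathcal L_\kappa$ has a polynomial price exactly when $\kappa<2$.

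For the lower bounds, we give the reference a constant bias, which the algorithm may even know. We then perturb squared loss near the reference and leave it unchanged near the truth. The correction that the algorithm must match then depends on the perturbation.

Let $Z=\{p\in\Delta:\langle u,p\rangle\le\rho\}$, which contains $K$. Call a function $b$, with a choice of generalized gradient $\nabla b$, a *perturbation* if:

- $\psi(p)=\frac12(\|p\|^2-1)+b(p)$ is convex, with subgradient $\nabla\psi(p)=p+\nabla b(p)$;
- $b$ and $\nabla b$ vanish outside $Z$, and $|b|,\|\nabla b\|\le\rho^2/6$ everywhere.

The associated proper loss is
$$\ell^b(p,y)=\tfrac12\|p-\mathbf e_y\|^2-b(p)-\langle\nabla b(p),\mathbf e_y-p\rangle.$$

**Lemma 5.** *Let $q_t\in K$ be determined by the past outcomes, and let $y_t$ have conditional law $p_t^*=q_t+3\rho u$. Let $b$ be a perturbation determined by the entire outcome sequence. Every algorithm satisfies*
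$$\mathbb E\,[\mathrm{Dist}_{\ell^b}-\mathrm{Gain}_{\ell^b}]\ge\mathbb E\sum_t\Bigl(\langle\nabla b(q_t),\mathbf e_{y_t}-p_t^*\rangle-\tfrac12\|\nabla b(q_t)\|^2\Bigr).$$

*Proof.* The point $r_t=p_t^*+\nabla b(q_t)$ lies in $\Delta\setminus Z$, and so $\nabla\psi(r_t)-\nabla\psi(q_t)=3\rho u$. Expanding the Savage representation gives, for every $r$ and $y$,
$$D(r,q_t)+\langle3\rho u,\mathbf e_y-r\rangle=D(r,r_t)+\ell^b(q_t,y)-\ell^b(r_t,y).$$
Apply Lemma 1 with the constant multiplier $h=3\rho u$. Since $\ell^b=\ell^0$ at $r_t$,
$$\mathrm{Dist}_{\ell^b}-\mathrm{Gain}_{\ell^b}\ge\sum_t\bigl(\ell^b(p_t,y_t)-\ell^0(r_t,y_t)\bigr).\tag{3}$$

Every perturbation satisfies $\ell^b(p,y)\ge\ell^0(p,y)-\frac12\rho^2\,\mathbb 1\{p\in Z\}$. This bound does not involve $b$, so we may take its expectation given the past and $p_t$. The point $p_t^*$ is at distance at least $\rho$ from $Z$, and hence
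$$\mathbb E\bigl[\ell^b(p_t,y_t)-\ell^0(p_t^*,y_t)\bigr]\ge\tfrac12\,\mathbb E\bigl[\|p_t-p_t^*\|^2-\rho^2\,\mathbb 1\{p_t\in Z\}\bigr]\ge0.$$
Substitute this into (3) and expand $\ell^0(p_t^*,y_t)-\ell^0(r_t,y_t)$. ∎

*Proof of Theorem 3.* Part (i) is Proposition 3 for a single loss. The upper bound in (ii) follows from Proposition 3 and (E1).

**Lower bound in (ii).** Use the instance of Section 4.3 with $p_t^*=q_t+3\rho u$. Take $n$ and $\lambda\le c\varepsilon^\kappa$ from Lemma 4, for a small constant $c$. Fix a smooth function $\beta$ on $\{v\in\mathbb R^d:\sum_jv_j=0\}$, supported in the open unit ball, with $\nabla\beta(0)=u$. Set
$$b(p)=\lambda\varepsilon\sum_i\sigma_i\,\beta\bigl((p-x_i)/\varepsilon\bigr).$$
The summands have disjoint supports in $K$, so $\|\nabla^jb\|=O(c\varepsilon^{\kappa+1-j})$ for $0\le j\le3$. Thus $b$, $\nabla b$ and $\nabla^2b$ are $O(c)$, and $b$ is a perturbation when $c$ is small. Furthermore,
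$$\|\nabla^2b(p)-\nabla^2b(p')\|=O\bigl(\varepsilon^{\kappa-1}\min\{1,\|p-p'\|/\varepsilon\}\bigr)=O(\|p-p'\|^{\kappa-1}).$$
The gradient of $\ell^b(\cdot,y)$ is $(I+\nabla^2b(p))(p-\mathbf e_y)$. Therefore $\ell^b/C\in\mathcal L_\kappa$ for a constant $C$.

Since $\nabla b(x_i)=\lambda\sigma_iu$, the bound of Lemma 5 is the expectation in Lemma 4. Neither the sequence nor $b$ depends on the algorithm's randomness, so some fixed sequence and loss attain it.

**Part (iii).** Start with $I_1=(-\rho,\rho)$. In round $t$, let $\theta_t$ be the midpoint of $I_t$, announce $q_t=o+\theta_tu$, and draw $y_t\sim q_t+3\rho u$. Define $\xi_t$ as before. Let $I_{t+1}$ be the upper open half of $I_t$ if $\xi_t<0$, and the lower open half otherwise.

Let $\theta$ be the midpoint of $I_{T+1}$, and set $b(p)=\lambda(\theta-\langle u,p\rangle)_+$. For a small constant $\lambda$ this is a perturbation, and $\nabla b(q_t)=-\lambda u\,\mathbb 1\{\xi_t<0\}$. Lemma 5 gives expected error at least $\frac12\sum_t(\lambda\,\mathbb E|\xi_t|-\lambda^2)$, which is $\Omega(T)$ for small $\lambda$. Finally, $(\ell^b+1)/3\in\mathcal L_0$, and this change divides the error by three. ∎

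## 7 Proof of Lemma 2

**A linear program.** Since $H$ is uniformly continuous, the vertices of a fine triangulation of $\Delta$ form a finite set $R$ with two properties. It contains $\mathbf e_1,\dots,\mathbf e_d$, and every $r\in\Delta$ is a convex combination of points $r'\in R$ with $H(r')\ge H(r)-1/T$.

Minimize $\sum_t\sum_{r\in R}w_{t,r}D(r,q_t)$ over $w\ge0$, subject to
$$\sum_{r\in R}w_{t,r}=1\quad(t\in[T]),\qquad\sum_tw_{t,r}(\mathbf e_{y_t}-r)=0\quad(r\in R).$$
Sending round $t$ to $\mathbf e_{y_t}$ is feasible. Every feasible point is a fractional binning in which bin $r$ has frequency $r$, so the value is at least $\mathrm{Dist}_\ell$. By strong duality, there are multipliers $h(r)\in\mathbb R^d$ for the second group of constraints such that
$$\sum_t\min_{r\in R}\bigl\{D(r,q_t)+\langle h(r),\mathbf e_{y_t}-r\rangle\bigr\}\ge\mathrm{Dist}_\ell.\tag{4}$$

**Convexity.** Because $D$ is the Bregman divergence of the loss, and the coordinates of $\mathbf e_y-r$ sum to zero,
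$$\ell(q,y)-D(r,q)=H(r)+\langle\ell(q),\mathbf e_y-r\rangle=H(r)+M\sum_{j\le k}z_\ell(q)_j(\mathbf e_y-r)_j.$$
This is affine in $z_\ell(q)$. Define
$$\varphi_y(z)=\max_{r\in R}\Bigl\{\sum_{j\le k}z_j(\mathbf e_y-r)_j+\frac{H(r)-\langle h(r),\mathbf e_y-r\rangle}M\Bigr\}.$$
Then (4) is exactly property (a) for $\varphi$. Each $\varphi_y$ is convex and $2$-Lipschitz for $\|\cdot\|_\infty$. Taking $r=\mathbf e_y$ shows that it is nonnegative.

Now fix $r\in R$, use it in all $d$ maxima, and average over $y\sim r$. The terms containing $\mathbf e_y-r$ vanish, leaving $M\langle\varphi(z),r\rangle\ge H(r)$. By the choice of $R$,
$$M\langle\varphi(z),r\rangle\ge H(r)-1/T\qquad\text{for all }r\in\Delta.\tag{5}$$

**Truncation.** Let $Y$ be the set of outcomes $y$ with $\varphi_y\le5$ on all of $[-1,1]^k$. Put $\phi_y=\varphi_y$ for $y\in Y$, and $\phi_y\equiv1$ otherwise. Then $\phi\in\mathcal C$. For $y\notin Y$, the Lipschitz bound gives $\varphi_y>1$ on the whole cube. Hence $\phi\le\varphi$, and (a) still holds.

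It remains to check (b). If $r$ puts no mass on $Y$, then $\langle f_t,r\rangle=M\ge\ell(\tilde r,r)\ge H(r)$. Otherwise, let $\mu>0$ be its mass on $Y$, and let $r'$ be its conditional law on $Y$. By properness, Proposition 1(i) and (iii), and (5),
$$H(r)\le\ell(\tilde r',r)\le\mu H(r')+(1-\mu)M+O(1/T)\le\langle f_t,r\rangle+O(1/T).\qquad\blacksquare$$

## 8 Discussion

FGM's exponent $d/(d+1)$ can be lowered to $(d-1)/d$ for their own target, and to $\gamma((d-1)/2)$ for the distance to calibration. Neither exponent can be lowered further. For the distance, covering the whole Tsallis family costs nothing in the exponent. Covering all Lipschitz losses costs as much as doubling the dimension of the simplex.

Some gaps remain. The Tsallis bounds differ by a factor $\log T$, and a further logarithm appears whenever the entropy exponent equals two. For $d\ge3$, the lower bounds extend to $\mathrm{Dist}^{\rm hard}_\ell$, but we have proved the upper bounds only for the fractional distance. Finally, our algorithm uses exponentially large nets and a fixed-point argument, while FGM's only keeps counts. We do not know whether the optimal exponents can be reached efficiently in every dimension.

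## Appendix A: Proof of Lemma 3

Let $\delta_j=2^{-j}T^{-1/(s+2)}$, and let $J\ge1$ be the least index with $\delta_J\le T^{-1/s}$. For $0\le j\le J$, choose a $\delta_j$-net $\mathcal G_j\subset\mathcal G$ with $\log|\mathcal G_j|=O(\delta_j^{-s})$.

**Tests.** The tests of level $0$ are the maps $g^0/6$ with $g^0\in\mathcal G_0$. For $1\le j\le J$, the tests of level $j$ are the maps $\lambda_j(g^j-g^{j-1})$, where
$$g^j\in\mathcal G_j,\quad g^{j-1}\in\mathcal G_{j-1},\quad\|g^j-g^{j-1}\|_\infty\le3\delta_j,\quad\lambda_j=\frac{\delta_{j-1}^{-s/2}}{3\delta_j\sqrt T}.$$
Such a test has sup norm at most $\delta_{j-1}^{-s/2}/\sqrt T\le1$. Divide a total weight $2^{-j-1}$ equally among the tests of level $j$. The weight $\pi_v$ of such a test $v$ satisfies $\log(1/\pi_v)=O(\delta_j^{-s})$.

**Strategy.** Writing $v_\tau=v(x_\tau,a_\tau)$, define
$$W_t=\sum_v\pi_v\exp\Bigl(\sum_{\tau\le t}\bigl[\langle v_\tau,\mathbf e_{y_\tau}-a_\tau\rangle-\langle a_\tau,v_\tau^2\rangle\bigr]\Bigr).$$
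Given the past and $x_t$, let $F(a,y)$ be the value of $W_t-W_{t-1}$ when $(a_t,y_t)=(a,y)$. It is continuous in $a$. For $v\in[-1,1]^d$,
$$\sum_ya_ye^{v_y}\le1+\langle a,v\rangle+\langle a,v^2\rangle\le e^{\langle a,v\rangle+\langle a,v^2\rangle},$$
and so $\sum_ya_yF(a,y)\le0$. Thus every $a$ belongs to the closed set $\{F(\cdot,y)\le0\}$ for some $y$ in its support. The Knaster–Kuratowski–Mazurkiewicz lemma states that $d$ closed subsets of $\Delta$ with this property have a common point. Choose $a_t$ to be such a point.

Then $W_T\le W_0\le1$. Hence every test $v$ of level $j$ satisfies
$$\sum_t\langle v_t,\mathbf e_{y_t}-a_t\rangle\le\sum_t\langle a_t,v_t^2\rangle+O(\delta_j^{-s}).\tag{6}$$

**Chaining.** Given $g\in\mathcal G$, choose $g^j\in\mathcal G_j$ within $\delta_j$ of $g$, and write
$$g=g^0+\sum_{j=1}^J(g^j-g^{j-1})+(g-g^J).$$
We bound the contribution of each term to $\sum_t\langle g_t,\mathbf e_{y_t}-a_t\rangle$.

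By (6) and $(g^0)^2\le2g^2+2\delta_0^2$, the first term contributes at most $\frac13\sum_t\langle a_t,g_t^2\rangle+O(T\delta_0^2+\delta_0^{-s})$. The error term here is $O(T^{s/(s+2)})$.

By (6), the $j$th difference contributes at most $O(\delta_j^{-s}/\lambda_j)=O(\sqrt T\,\delta_j^{1-s/2})$. The sum over $j$ is $O(T^{s/(s+2)})$ if $s<2$, is $O(\sqrt T\log T)$ if $s=2$, and is $O(T^{1-1/s})$ if $s>2$.

The last term contributes at most $2T\delta_J\le2T^{1-1/s}$. ∎

## Appendix B: Proof of Proposition 2

The first inequality is immediate. For the second, label the outcomes $0,1$ and identify a forecast with its probability of $1$. By properness, $\theta(q)=\ell(q,0)-\ell(q,1)$ is nondecreasing. Also $|\theta|\le M$ on $\mathcal Q$. The score of a fractional binning equals
$$\sum_t\ell(q_t,y_t)-\sum_in_iH(r_i)-\sum_{t,i}w_{t,i}\,\theta(q_t)(r_i-y_t).\tag{7}$$
Sort the bins by $r_i$. Keep each bin's mass of zeros and of ones fixed, and let the rounds of each label fill the bins in increasing order of $q_t$. By the rearrangement inequality, this does not increase (7).

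**Rounding.** Let $r:[0,T]\to[0,1]$ be the nondecreasing step function that equals $r_i$ on an interval of length $n_i$. Put $Y(x)=\int_0^xr$. Let $\hat Y$ be the greatest convex function with $\hat Y(x)\le\lceil Y(x)\rceil$ for $x=0,\dots,T$. Then:

- $0\le\hat Y-Y\le2$, and the two functions agree at $0$ and $T$;
- the slope $\hat r$ of $\hat Y$ is nondecreasing and lies in $[0,1]$;
- the vertices of the graph of $\hat Y$ have integer coordinates.

Each linear piece of $\hat Y$ therefore specifies a whole number of zeros and of ones. Filling these pieces in the same order gives a binning with weights in $\{0,1\}$. We show that its score is larger by at most $O(M)$.

For any monotone function $\mu$ and any $x\in[0,T]$, integration by parts gives
$$\Bigl|\int_0^x(\hat r-r)\mu\Bigr|\le6\|\mu\|_\infty.\tag{8}$$

**The second sum in (7).** Let $p$ be the smoothed version of $\hat r$, pointwise on $[0,T]$. Properness and Proposition 1(iii) give
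$$H(r)\le\ell(p,r)\le H(\hat r)+O(1/T)+\theta(p)(\hat r-r).$$
Since $\theta(p)$ is monotone, (8) yields $\int H(r)-\int H(\hat r)\le O(M)$.

**The third sum in (7).** Let $A_y(x)$ be the total of $|r_i-y|$ over the first $x$ units of mass with label $y$. Each $A_y$ is $1$-Lipschitz, and
$$A_0(x-Y(x))=A_1(Y(x))=\int_0^xr(1-r).$$
The same holds for the functions $\hat A_y$ of the rounded binning, with $\hat Y$ and $\hat r$. We have
$$\hat r(1-\hat r)-r(1-r)=(\hat r-r)(1-r-\hat r),$$
and the last factor is monotone with values in $[-1,1]$. By (8) and $|\hat Y-Y|\le2$, it follows that $\|\hat A_y-A_y\|_\infty\le8$.

Up to sign, the rounds with label $y$ contribute $\sum_j\theta_{(j)}(A_y(j)-A_y(j-1))$, where the $\theta_{(j)}$ are their values of $\theta(q_t)$ in increasing order. Summation by parts shows that rounding changes this by at most $24M$. ∎
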